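# A short proof of duality and Frank–Wolfe convergence for directed densest subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed densest subgraph (DDS) problem asks for vertex sets $S,T$ of a directed graph that maximize $|E(S,T)|/\sqrt{|S||T|}$. Ma et al. solve it through linear programs indexed by a ratio $c>0$. Their method rests on three facts. Each program and its dual have the maximum "$c$-biased" density as their value. The largest of these values is the DDS density. A Frank–Wolfe iteration solves each dual to additive error $\varepsilon$ in an explicit number of steps proportional to $1/\varepsilon^2$. In this paper, we derive all three facts, with the original constants, from one inequality with a short inductive proof. The proof uses no strong duality, flows, rounding, or convex optimization theory. It also shows that, for a fixed graph and a fixed $c$, the error in the dual objective after $i$ iterations is $O(1/i)$.

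**Keywords** Directed graph · Densest subgraph discovery · Linear programming · Load balancing

## 1 Introduction

In a directed graph, a dense region has two sides: the vertices that send edges and those that receive them. A group of accounts that all follow the same few users is a typical example. The *directed densest subgraph* (DDS) problem of Kannan and Vinay [10] looks for the densest such pair of vertex sets.

**Prior works** Charikar [3] reduced the problem to one linear program (LP) for each guess $c$ of the ratio $|S|/|T|$. Ma et al. [13, 14] relaxed these programs, determined the value of the relaxation for every $c$, and bounded the number of Frank–Wolfe iterations needed to solve its dual approximately. These results, Theorems 4.1–4.3 of [14], underlie their exact and approximation algorithms. We treat them together as the main theorem (Theorem 3.1 below).

The published proof has several independent parts. It rounds primal solutions by integrating over thresholds, and it builds dual solutions by moving weight along paths. For convergence, it studies an auxiliary quadratic program, bounds its Hessian, and invokes the general Frank–Wolfe theorem.

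**Contributions** The following hold for every directed graph with at least one edge and every $c>0$.

1. *One invariant.* We bound the total load that the iteration can place on any set of nodes (Lemma 5.1). A set that violates the bound the most turns out to have received only its own edges in the last step, so it must have violated the bound earlier.
2. *A short proof of the main theorem.* Applying the invariant to single nodes gives the iteration bound of [14], with the same constant. Letting the number of iterations grow gives the LP identities. No outside result is used.
3. *A faster rate.* The invariant also bounds the dual error by an explicit multiple of $1/i$, where [14] gives a multiple of $1/\sqrt{i}$ (Corollary 5.1).

The pruning rules, max-flow test and GPU implementation of [14] are outside our scope.

**Outline** Section 2 discusses earlier proofs and the origin of our technique. Section 3 states the main theorem, and Sect. 4 rewrites it in terms of node weights. Section 5 contains the proof, and Sect. 6 concludes.

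## 2 Related work

**LP formulations** For undirected graphs, Charikar [3] showed by threshold rounding that the maximum density is the value of an LP. Sawlani and Wang [16] reduced approximate DDS to a vertex-weighted undirected problem; see also Li and Quanrud [12]. The weights in Sect. 4 are an instance of that idea.

**Convergence proofs** Danisch et al. [6] applied Frank–Wolfe to the sum of squared loads, using Jaggi's analysis [9], and [14] follows this route. Harb et al. [8] give its cleanest form that we know, based on Fujishige's description of the minimizer [7]. Related iterations have been studied through multiplicative weights [2, 4]. Under growth conditions, Frank–Wolfe with preset step sizes is known to speed up on polytopes once the optimal face is identified; see the account of the work of Wirth et al. in [15, Sect. 1.1]. Our $O(1/i)$ bound has an explicit constant and holds from the first iteration.

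**Invariants for greedy balancing** Giving each request to its least loaded participant keeps the imbalance bounded in the carpool problem [1, 5]. The closest precedent for our lemma is due to Kuszmaul and Westover [11, Theorem 5.1]. They show that, under greedy emptying in a game with $n$ cups, the $k$ fullest cups hold at most $k(2n-k)$ in total. The idea of a parabolic bound on all subsets belongs to this line of work. We adapt it to the weighted Frank–Wolfe iteration, prove it by examining a most violated set, and deduce the main theorem from it.

## 3 Preliminaries

### 3.1 Problem definition

Let $G=(V,E)$ be a directed graph with $m=|E|\ge1$, maximum outdegree $d^+_{\max}$ and maximum indegree $d^-_{\max}$. For $S,T\subseteq V$, which may overlap, write $E(S,T)=E\cap(S\times T)$.

**Definition 3.1** *(Density and $c$-biased density [10, 14])* For nonempty $S,T\subseteq V$ and $c>0$, put $c'=|S|/|T|$ and

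$$
\rho(S,T)=\frac{|E(S,T)|}{\sqrt{|S||T|}},\qquad
\rho_c(S,T)=\frac{2\sqrt{cc'}}{c+c'}\,\rho(S,T).
$$

Their maxima over all such $S,T$ are denoted by $\rho^*$ and $\rho_c^*$. Both are positive.

### 3.2 The programs and the algorithm

The primal and dual programs of [14] are as follows. All variables are nonnegative.

$$
\begin{aligned}
\mathsf{LP}(c)\quad \max\ & \sum_{(u,v)\in E}x_{u,v}\\
\text{s.t. }\ & x_{u,v}\le s_u,\quad x_{u,v}\le t_v \qquad \forall (u,v)\in E,\\
& \sum_{u\in V}s_u=a\sqrt c,\quad \sum_{v\in V}t_v=\frac{b}{\sqrt c},\quad a+b=2.
\end{aligned}
$$

$$
\begin{aligned}
\mathsf{DP}(c)\quad \min\ & \phi\\
\text{s.t. }\ & \alpha_{u,v}+\beta_{v,u}\ge1 \qquad \forall (u,v)\in E,\\
& \zeta\ge\sum_{v:(u,v)\in E}\alpha_{u,v}\quad\forall u\in V,\qquad
\eta\ge\sum_{u:(u,v)\in E}\beta_{v,u}\quad\forall v\in V,\\
& \phi\ge2\sqrt c\,\zeta,\qquad \phi\ge\frac{2}{\sqrt c}\,\eta.
\end{aligned}
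$$

Call $(\alpha,\beta)\ge0$ a *split* if $\alpha_{u,v}+\beta_{v,u}=1$ for every edge $(u,v)$. In a split, each edge shares one unit between its tail and its head. The *load vector* $\mathbf r$ of a split has the entries

$$
r_\alpha(u)=2\sqrt c\sum_{v:(u,v)\in E}\alpha_{u,v},\qquad
r_\beta(v)=\frac2{\sqrt c}\sum_{u:(u,v)\in E}\beta_{v,u}.
$$

Any feasible $(\alpha,\beta)$ can be lowered to a split, and the best $\phi$ for a split is $\|\mathbf r\|_\infty$. So $\mathsf{DP}(c)$ minimizes $\|\mathbf r\|_\infty$ over the compact set of splits.

> **Algorithm 1: `Frank-Wolfe-DDS` [14].** Put $\gamma_i=\frac2{i+2}$ for $i\ge0$, and start from a split $(\alpha^{(0)},\beta^{(0)})$. For $i=1,2,\dots$:
>
> 1. Form the *greedy split* $(\hat\alpha,\hat\beta)$. Each edge $(u,v)$ compares $r^{(i-1)}_\alpha(u)$ with $r^{(i-1)}_\beta(v)$ and gives its whole unit to the end with the smaller load.
> 2. Set $(\alpha^{(i)},\beta^{(i)})=(1-\gamma_i)(\alpha^{(i-1)},\beta^{(i-1)})+\gamma_i(\hat\alpha,\hat\beta)$.

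Here $\mathbf r^{(i)}$ is the load vector of the $i$-th split. In [14], all initial shares are $\frac12$ and ties follow a fixed rule. We allow any initial split and any tie-breaking.

**Theorem 3.1** (Main theorem; Theorems 4.2, 4.1 and 4.3 of [14], respectively)

1. *For every $c>0$, $\mathsf{OPT}(\mathsf{LP}(c))=\mathsf{OPT}(\mathsf{DP}(c))=\rho_c^*$.*
2. *$\rho^*=\max_c\mathsf{OPT}(\mathsf{LP}(c))$. The maximum is attained at $c=|S^*|/|T^*|$ for any densest pair $(S^*,T^*)$.*
3. *For all $c,\varepsilon>0$, Algorithm 1 satisfies $\|\mathbf r^{(i)}\|_\infty-\rho_c^*\le\varepsilon$ whenever*

$$
i>16\Big(\sqrt c+\frac1{\sqrt c}\Big)\frac{m\max\{\sqrt c\,d^+_{\max},\ d^-_{\max}/\sqrt c\}}{\varepsilon^2}.\tag{3.1}
$$

## 4 From DDS to load balancing

This section only changes notation. Fix $c>0$.

### 4.1 Densities

Let $B$ be the bipartite graph with node set $U=\{u^L,u^R: u\in V\}$ and an edge $u^Lv^R$ for each $(u,v)\in E$. Give its nodes the weights

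$$
w_{u^L}=\frac1{2\sqrt c},\qquad w_{v^R}=\frac{\sqrt c}2 .
$$

Write $w_{\min}$ and $w_{\max}$ for the smaller and the larger of these two numbers. For $X\subseteq U$, let $w(X)$ be its total weight and $e(X)$ the number of edges with both ends in $X$.

Suppose $X$ consists of the left copies of $S$ and the right copies of $T$. Substituting $c'=|S|/|T|$ in Definition 3.1 gives

$$
\rho_c(S,T)=\frac{|E(S,T)|}{\frac12\big(|S|/\sqrt c+\sqrt c\,|T|\big)}=\frac{e(X)}{w(X)}.\tag{4.1}
$$

A set that misses one side of $B$ contains no edge. Hence

$$
e(X)\le\rho_c^*\,w(X)\qquad\text{for all }X\subseteq U,\tag{4.2}
$$

with equality for some set $X^*$ that contains an edge.

### 4.2 The two programs

Put $p_{u^L}=s_u$ and $p_{v^R}=t_v$. Eliminating $a$, $b$ and $x$ turns $\mathsf{LP}(c)$ into

$$
\max\ \sum_{yz\in E(B)}\min\{p_y,p_z\}\qquad\text{s.t.}\quad p\ge0,\quad\sum_{y\in U}w_yp_y=1.\tag{4.3}
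$$

For a split, put $r(u^L)=r_\alpha(u)$ and $r(v^R)=r_\beta(v)$. Then $w_y\,r(y)$ is the sum of the shares given to node $y$. Define

$$
\sigma=\frac12\Big(\sqrt c+\frac1{\sqrt c}\Big),\qquad
\Delta=\max_{y\in U}\frac{\deg_B(y)}{w_y}=2\max\Big\{\sqrt c\,d^+_{\max},\frac{d^-_{\max}}{\sqrt c}\Big\}.
$$

Every edge $yz$ of $B$ has $w_y+w_z=\sigma$, and every load of every split lies in $[0,\Delta]$. Condition (3.1) reads $i>16\sigma m\Delta/\varepsilon^2$.

## 5 A short proof of the main theorem

### 5.1 The invariant

Let $M_i(X)=\sum_{y\in X}w_y\,r^{(i)}(y)$ be the total share held by $X$ after $i$ iterations. It is at most $m$.

**Lemma 5.1** (Load invariant) *Fix $\lambda\ge\rho_c^*$, and put*

$$
W=\frac m\lambda+w_{\max},\qquad g(\tau)=\max\{\tau(W-\tau),0\},\qquad \kappa_i=\frac{\gamma_i\Delta}{\sigma}.
$$

*Then, for all $i\ge0$ and $X\subseteq U$,*

$$
M_i(X)\le\lambda\,w(X)+\kappa_i\,g(w(X)).\tag{5.1}
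$$

*Proof* Suppose not, and take the first $i$ at which (5.1) fails. Among the sets that maximize the left side minus the right side, choose $X$ with the fewest nodes. Put $\tau=w(X)$. Since $\lambda\tau<M_i(X)\le m$, we have $\tau+w_{\max}<W$. So $g$ agrees with the parabola on $[0,\tau+w_{\max}]$.

Consider any edge $yz$ of $B$ with $y\in X$ and $z\notin X$. Removing $y$ from $X$ strictly decreases the violation, and adding $z$ does not increase it. After division by $w_y$ and $w_z$, these two statements read

$$
r^{(i)}(y)>\lambda+\kappa_i(W-2\tau+w_y),\qquad
r^{(i)}(z)\le\lambda+\kappa_i(W-2\tau-w_z).
$$

Subtracting gives

$$
r^{(i)}(y)-r^{(i)}(z)>\kappa_i\sigma=\gamma_i\Delta.\tag{5.2}
$$

If $i=0$, then $\gamma_i=1$ and (5.2) is impossible. So no edge leaves $X$, and $M_0(X)=e(X)\le\lambda\tau$ by (4.2), a contradiction.

If $i\ge1$, then $\mathbf r^{(i)}=(1-\gamma_i)\mathbf r^{(i-1)}+\gamma_i\hat{\mathbf r}$, where the loads $\hat{\mathbf r}$ of the greedy split lie in $[0,\Delta]$. So (5.2) forces $r^{(i-1)}(y)>r^{(i-1)}(z)$, and the greedy split gives the edge $yz$ to $z$. Thus it gives $X$ only the $e(X)$ edges inside $X$. By (4.2), and by (5.1) at time $i-1$,

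$$
M_i(X)=(1-\gamma_i)M_{i-1}(X)+\gamma_i\,e(X)\le\lambda\tau+(1-\gamma_i)\kappa_{i-1}\,g(\tau).
$$

Since $(1-\gamma_i)\kappa_{i-1}=\frac{i}{i+1}\kappa_i\le\kappa_i$, the set $X$ satisfies (5.1), a contradiction. □

### 5.2 Duality and convergence

*Proof of Theorem 3.1* Apply Lemma 5.1 to $X=\{y\}$ and use $g(w_y)\le w_yW$. For every $\lambda\ge\rho_c^*$, this gives

$$
\|\mathbf r^{(i)}\|_\infty\le\lambda+\frac{2\Delta}{\sigma(i+2)}\Big(\frac m\lambda+w_{\max}\Big).\tag{5.3}
$$

*Part 1.* Set $p=1/w(X^*)$ on $X^*$ and $p=0$ elsewhere. This is feasible in (4.3) and has value $e(X^*)/w(X^*)=\rho_c^*$. Moreover, any feasible $p$ and any split satisfy

$$
\sum_{yz\in E(B)}\min\{p_y,p_z\}\le\sum_{(u,v)\in E}\big(\alpha_{u,v}\,p_{u^L}+\beta_{v,u}\,p_{v^R}\big)=\sum_{y\in U}w_yp_y\,r(y)\le\|\mathbf r\|_\infty .
$$

Hence, for every $i$,

$$
\rho_c^*\le\mathsf{OPT}(\mathsf{LP}(c))\le\mathsf{OPT}(\mathsf{DP}(c))\le\|\mathbf r^{(i)}\|_\infty .
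$$

By (5.3) with $\lambda=\rho_c^*$, the last term tends to $\rho_c^*$.

*Part 2.* By the AM–GM inequality, $2\sqrt{cc'}\le c+c'$, with equality when $c=c'$. So $\rho_c^*\le\rho^*$ for every $c$, with equality at $c=|S^*|/|T^*|$. Now apply Part 1.

*Part 3.* We may assume that some node has load above $\varepsilon$, since otherwise the claim is trivial. That node holds a total share of at most $m$, so $w_{\min}\le m/\varepsilon$. Therefore $w_{\max}=\max\{c,1/c\}\,w_{\min}\le(c+1/c)\,m/\varepsilon$. With $\lambda=\rho_c^*+\varepsilon/2$, we get

$$
\frac m\lambda+w_{\max}\le\Big(2+c+\frac1c\Big)\frac m\varepsilon=\frac{4\sigma^2m}{\varepsilon}.
$$

Then (5.3) yields

$$
\|\mathbf r^{(i)}\|_\infty-\rho_c^*\le\frac\varepsilon2+\frac{8\sigma m\Delta}{\varepsilon(i+2)},
$$

which is at most $\varepsilon$ when $i>16\sigma m\Delta/\varepsilon^2$. □

**Comparison with earlier proofs** We compare the argument with three alternatives.

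1. *The proof in [14].* We keep its bipartite graph, its primal solution supported on $X^*$, and weak duality. Lemma 5.1 replaces its threshold integration (Lemma 4.2 there), its propagable paths (Lemma 4.3), and its whole convergence appendix (Lemmas 9.1–9.4 and the imported Theorem 9.1).

2. *The quadratic route [6–9].* This is the shortest earlier route to the full theorem that we know. It needs three separate arguments. One identifies the largest load of the quadratic minimizer with $\rho_c^*$. Another proves Frank–Wolfe convergence and bounds the curvature. A third converts the quadratic gap into a bound on the largest load. Our single induction compares the loads with $\rho_c^*$ directly and never refers to an optimal split.

3. *The identities alone.* For Parts 1 and 2, a folklore exchange argument can replace (5.3). Take an optimal split with the fewest nodes of maximum load, and let $X$ be the set of those nodes. No edge leaving $X$ gives $X$ a positive share, because moving a little of it outward would shrink $X$ or lower the maximum. So $\|\mathbf r\|_\infty=e(X)/w(X)\le\rho_c^*$. We do not claim to shorten this step, but it says nothing about Algorithm 1. Lemma 5.1 applies the same kind of reasoning to the iterates, so one extremal argument proves all three parts.

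### 5.3 A faster rate

**Corollary 5.1** *For every $c>0$ and $i\ge0$, Algorithm 1 satisfies*

$$
0\le\|\mathbf r^{(i)}\|_\infty-\rho_c^*\le\frac{4m\Delta}{\sigma\rho_c^*\,(i+2)}\le\frac{4m\Delta}{i+2}.
$$

*Proof* The first inequality follows from Part 1 of Theorem 3.1. Since $X^*$ contains an edge, $w_{\max}\le w(X^*)=e(X^*)/\rho_c^*\le m/\rho_c^*$. So (5.3) with $\lambda=\rho_c^*$ gives the second. Applying (4.2) to the two ends of one edge gives $\sigma\rho_c^*\ge1$, and hence the third. □

The order $1/i$ cannot be improved in general.

**Example 5.1** Let $G$ be a single edge and let $c=1$. Then $\rho_c^*=1$, the two ends have loads $2\alpha$ and $2(1-\alpha)$, and the error is $|2\alpha-1|$. Iteration $i$ moves $\alpha$ by $\gamma_i\max\{\alpha,1-\alpha\}\ge\gamma_i/2$. So the errors at times $i-1$ and $i$ sum to at least $\gamma_i=2/(i+2)$.

## 6 Conclusion

We proved the LP identities and the Frank–Wolfe iteration bound of Ma et al. from one invariant on the loads of node sets. The proof is elementary, keeps the original constants, and allows any initial split and any tie-breaking. For a fixed graph and ratio $c$, it also shows that $O(1/\varepsilon)$ iterations of the unchanged algorithm solve the dual program to additive error $\varepsilon$.
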